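# Transferring Causal Effects below the Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal effect can be transferred to a new domain through a proxy of a hidden confounder if an observable matrix has rank equal to the number $k$ of confounder states. We determine how far this rank can be lowered. For every $k\ge 3$, we construct matrices of rank three that identify the effect whenever two necessary linear systems are solvable. Rank two never has this property for $k>2$. We then show that the exact condition for identifiability is intractable already at rank $k-1$: it is NP-hard to decide whether the effect is identified or can take every value in $(0,1)$. Both results hold with full support and with binary treatment and outcome.

## 1 Introduction

Suppose that a treatment $X$ and an outcome $Y$ are recorded in several hospitals $E$, and that both depend on an unrecorded health state $U$ whose distribution varies between hospitals. A test result $W$ carries some information about $U$. In a new hospital, only test results are available. What would the treatment achieve there?

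Iglesias-Alonso, Schur, von Kügelgen and Peters [1] prove that the answer is determined if $U$ has $k$ states and the matrix $P(W|E,x)$ has rank $k$. They also give a counterexample with $k=3$, and conclude that this *rank condition* cannot be dropped in general. This leaves open which distributions of lower rank still determine the effect, and whether they can be recognised.

One might expect a finer rank condition to settle both questions. We show that the answer also depends on inequalities. Because probabilities are nonnegative, a matrix of rank three can force the confounder to use all of its $k$ states, leaving no freedom to alter the effect. The same mechanism makes identifiability hard to decide.

### 1.1 Related work

**Proxies of full rank.** Rank conditions for discrete proxies appear in [2, 3] and, for several domains, in [1, 4].

**Proxies of lower rank.** Kallus et al. [5] assume instead that two bridge functions exist at the level of the confounder. Rahiminasab et al. [6] place conditions on classes of confounder states that share a proxy distribution. Both add assumptions about $U$, whereas we use only its number of states. It is well known that solvable primal and dual equations define a unique functional of the observed law (see, e.g., [7]). Our question is when that functional must equal the causal effect. Methods based on Kruskal's theorem allow proxies of low rank if a further variable compensates [8]. In our examples, all further variables may be pure noise.

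**Nonnegative factorisations.** We use the correspondence of Yannakakis [9] between factorisations and projections of polytopes. Gillis and Glineur [10] study the ranks of nonnegative factors. Factorisations in which both factors have the rank of the product describe noncontextual models in physics; see Yianni and Shahandeh [11], who discuss a matrix of rank three that has none. Our four-state example is a noisy version of that matrix, analysed through the CHSH inequality [12]. We are not aware of an earlier construction like our Thm. 4 for general $k$.

**Complexity.** Vavasis [13] proved that it is NP-hard to decide whether rank and nonnegative rank agree. We borrow his planar gadget and the outline of his encoding of clauses. Our reduction must in addition keep all probabilities positive and withstand one extra hidden state. Hardness of identifiability is known for linear structural models [14] and for hidden Markov models with masks [15].

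### 1.2 Overview and main contributions

We describe the setting in §2, study identifiability in §3 and prove hardness in §4. All proofs are in Appx. A. Our contributions are as follows.

- We characterise identifiability. Whenever the effect is identified, the formula of [1] is correct, with a Moore–Penrose inverse (Prop. 1).
- We show that a matrix of rank $r<k$ can take the place of a matrix of rank $k$ if and only if $r\ge3$ (Thm. 4).
- We show that, at rank $k-1$, distinguishing point identification from a complete lack of information is NP-hard (Thm. 5).

## 2 Setting

**Data generating process.** We work in the model of [1]. All variables are finite, and $X$ and $Y$ take at least two values. A *model with $k$ states* consists of strictly positive pmfs $p(u|e)$, $q(u)$, $p(w|u)$, $p(x|u)$ and $p(y|u,w,x)$, where $u$ takes $k$ values and $q$ refers to the target domain. Its *observed law* is
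$$
p(w,x,y|e)=\sum_u p(u|e)\,p(w|u)\,p(x|u)\,p(y|u,w,x),\qquad q(w)=\sum_u p(w|u)\,q(u).
$$
The number $k$ is known. Knowing it only as an upper bound is equivalent, since states can be duplicated.

**Matrix notation.** Fix $x$ and $y$. Consider the column-stochastic matrices $A=P(W|U)$ and $B=P(U|E,x)$, the row vector $\rho=P(y|U,x)$ and the column vector $\pi=Q(U)$. Then
$$
M:=P(W|E,x)=AB,\qquad P(y|E,x)=\rho B,\qquad Q(W)=A\pi. \tag{1}
$$
We write $\operatorname{col}$ and $\operatorname{row}$ for column and row spaces, and $J$ for a square matrix of ones.

**Estimand.** The effect of interest is $\psi=q(y|\mathrm{do}(x))=\rho\pi$. Its *identified set* consists of its values in all models with $k$ states and the given observed law. The effect is *identified* if this set is a single point.

**Factorisations.** A *$k$-factorisation* of a matrix $M$ is a product $M=AB$ of nonnegative matrices, where $A$ has $k$ columns. It expresses $M$ as a sum of $k$ *terms* of rank at most one. It is *positive* if all entries of $A$ and $B$ are positive. We call it *tight* if $\ker A\subseteq\operatorname{col}B$. Since $\operatorname{rank}M=\operatorname{rank}B-\dim(\ker A\cap\operatorname{col}B)$, tightness means equality in Sylvester's inequality
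$$
\operatorname{rank}A+\operatorname{rank}B\le k+\operatorname{rank}M. \tag{2}
$$

## 3 Identifiability

The following condition can be checked by linear algebra.

**Assumption 1.** $Q(W)\in\operatorname{col}M$ and $P(y|E,x)\in\operatorname{row}M$.

**Proposition 1.** *Consider the observed law of a model with $k$ states. The effect is identified if and only if Asm. 1 holds and the factorisation in (1) is tight in every model with $k$ states and this observed law. In that case, with $M^+$ the Moore–Penrose inverse,*
$$
q(y|\mathrm{do}(x))=P(y|E,x)\,M^{+}\,Q(W).
$$

Since Asm. 1 is necessary, the most one can ask of $M$ is that nothing else be needed. We call $M$ **$k$-sufficient** if it equals $P(W|E,x)$ in some model with $k$ states, and the effect is identified in every such model that satisfies Asm. 1. At rank $k$, tightness and Asm. 1 are automatic, which recovers Thm. 1 of [1].

To test sufficiency, we use the *neutral law* of $M$. Under this law, $P(W|E)=M$, the variables $X$ and $Y$ are fair coins independent of each other and of $(E,W)$, and $Q(W)$ is the first column of $M$.

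**Lemma 2.** *Let $M$ be column-stochastic with a positive $k$-factorisation. The following are equivalent: (i) $M$ is $k$-sufficient; (ii) the effect is identified under the neutral law of $M$; (iii) every positive $k$-factorisation of $M$ is tight.*

A small example shows how inequalities enter. For $0<t<1$, let
$$
M_t=\frac14(J+tH),\qquad H=\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\-1&1&-1&1\\-1&-1&1&1\end{pmatrix}.
$$

**Proposition 3.** *The matrix $M_t$ has rank three. It is $4$-sufficient if and only if $t\ge1/2$.*

The neutral laws of all $M_t$ share their conditional independences and the ranks of their conditional probability matrices. No criterion based on these features can therefore characterise identifiability.

Our first main result shows that the gap between the rank and the number of states can be arbitrarily large.

**Theorem 4.** *Let $1\le r<k$. A $k$-sufficient matrix of rank $r$ exists if and only if $r\ge3$.*

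For the construction, we take a polygon with the largest number of vertices among all projections of polytopes with $k$ facets. Every $k$-factorisation of its slack matrix yields such a polytope. No perturbation of the polytope or of the projection can create a further vertex, and we show that this forces tightness. The counterexample in [1] has rank at most two, which is exactly the range in which no sufficient matrix exists.

### 3.1 Scope of the identifiability results

**Confounding.** Sufficiency does not restrict the treatment mechanism. Given a positive column-stochastic factorisation $M=AB$ and any positive $p(x|u)$, set $p(u|e)\propto B_{ue}/p(x|u)$. Choose a positive pmf $\pi\in\operatorname{col}B$, and set $p(y|u,w,x)=\rho_u$ with $\rho\in\operatorname{row}A\cap(0,1)^k$. The resulting model has matrix $M$ and satisfies Asm. 1.

For instance, let $A=0.8I+0.05J$ and $B=M_{0.8}$, so that $M=M_{0.64}$. Let $\pi$ be uniform and $\rho=P(x|U)=(0.9,0.9,0.1,0.1)$. The effect is identified and equals $0.5$, while $q(y|x)=0.82$.

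**Generic models.** The proof of Prop. 1 shows that identification requires $\pi\in\operatorname{col}B$ and $\rho\in\operatorname{row}A$. If $\operatorname{rank}(AB)<k$, this fails for Lebesgue-almost all $(\pi,\rho)$. The rank condition thus remains necessary for generic parameters. Thm. 4 concerns structured problems, in which the target and the outcome vary only in directions that the sources and the proxy cover.

**Direct shifts of the treatment.** All our results remain valid if $p(x|u)$ may depend on $e$, as in the extension considered in [1]. Eq. (1) and the proof of Prop. 1 are unchanged, and the models we construct belong to both classes.

## 4 Hardness of deciding identifiability

By Prop. 1, an identified effect is easy to compute. Our second main result shows that it is hard to know whether the computed number means anything, even when the rank condition fails by only one.

**Theorem 5.** *Given a model with $k$ states, rational parameters, binary $X$ and $Y$, and $\operatorname{rank}P(W|E,x)=k-1$, it is NP-hard to distinguish between the following cases:*

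*(a) the identified set is the whole interval $(0,1)$;*

*(b) the identified set is $\{1/2\}$.*

*This holds even if the observed law is neutral, so that Asm. 1 is satisfied. Deciding identifiability and deciding $k$-sufficiency are both coNP-hard.*

Unless $\mathrm P=\mathrm{NP}$, the rank condition therefore has no necessary and sufficient replacement that can be checked in polynomial time. Nor can the width of the identified set be approximated in polynomial time with additive error below $1/2$. Error $1/2$ is attained by ignoring the input.

The proof turns a Boolean formula into a matrix of rank $k-1$ that always has a positive $k$-factorisation. If the formula is satisfiable, $k-1$ states suffice. The spare state can then be rare in the sources and dominant in the target. If the formula is unsatisfiable, one factor of every $k$-factorisation has rank $k$, which gives tightness.

## 5 Summary and future work

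The formula of [1] gives the effect whenever the effect is identified. The required rank can be lowered from $k$ to three for suitable matrices, and no further by a condition on $P(W|E,x)$ alone. The exact boundary is hard to recognise as soon as the rank drops below $k$.

Two questions remain open. Our matrices of rank three are not explicit, and we bound their number of rows and columns only by $2^k$; we do not know whether polynomial size is possible. We also do not know whether deciding identifiability at rank $k-1$ lies in coNP.

## Appendix A: Proofs

Suppose that $M$ is column-stochastic and a factorisation of $M$ has no zero term. Rescaling the columns of $A$ and the rows of $B$ then makes both factors column-stochastic without changing their ranks. We use this throughout.

### A.1 Proof of Prop. 1

Suppose that Asm. 1 holds, with $Q(W)=Mg$ and $P(y|E,x)=hM$. Consider a model with this observed law and a tight factorisation. Then $\pi-Bg\in\ker A\subseteq\operatorname{col}B$, so $\pi=Bg'$ for some $g'$. Hence
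$$
\psi=\rho Bg'=hABg'=hQ(W)=hMg=hMM^+Mg=P(y|E,x)M^+Q(W).
$$
This proves sufficiency and the formula.

Conversely, suppose that the effect is identified, and take any model with the given observed law. Let $z\in\ker A$, and let $v$ be a row vector with $vB=0$. We perturb the model in two ways.

First, replace $\pi$ by $\pi+sz$. Since $\mathbf 1^\top z=\mathbf 1^\top Az=0$, this is a positive pmf for small $|s|$, and $Q(W)$ is unchanged.

Second, add $tv_u/(k_WA_{wu})$ to $p(y|u,w,x)$, where $k_W$ is the number of values of $W$. Subtract the same amount from $p(y'|u,w,x)$ for one fixed $y'\ne y$. For small $|t|$, all probabilities stay positive. The probability $p(w,y|e,x)$ changes by $t(vB)_e/k_W=0$, and likewise for $y'$. The vector $\rho$ becomes $\rho+tv$.

The observed law is unchanged, so $(\rho+tv)(\pi+sz)$ is constant near $(s,t)=(0,0)$. Therefore $v\pi=0$, $\rho z=0$ and $vz=0$. As $v$ and $z$ were arbitrary,
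$$
\pi\in\operatorname{col}B,\qquad \rho\in\operatorname{row}A,\qquad \ker A\subseteq\operatorname{col}B.
$$
By (1), the first two statements imply Asm. 1. The third is tightness. ∎

### A.2 Proof of Lemma 2

Every positive $k$-factorisation gives a model with the neutral law: take $P(W|U)=A$ and $P(U|E)=B$, let $\pi$ be the first column of $B$, and let $X$ and $Y$ be independent fair coins. Its effect is $1/2$. Asm. 1 holds because $Q(W)$ is a column of $M$ and $P(y|E,x)=\frac12\mathbf 1^\top M$. Thus (i) implies (ii). By Prop. 1, (ii) implies (iii) and (iii) implies (i). ∎

### A.3 Proof of Prop. 3

The matrix $H$ is symmetric of rank two with $H\mathbf 1=0$. So $M_t$ has rank three, and its left and right kernels are spanned by $(1,-1,-1,1)$. With $s=\sqrt t$, it has the positive $4$-factorisation $M_t=(sI+\frac{1-s}4J)M_s$. By (2), a $4$-factorisation fails to be tight exactly when both factors have rank three.

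Suppose that a positive factorisation of this kind exists. Then $\operatorname{col}A=\operatorname{col}M_t$ and $\operatorname{row}B=\operatorname{row}M_t$. Each term $ab^\top$ therefore satisfies $a_1+a_4=a_2+a_3=:\alpha$ and $b_1+b_4=b_2+b_3=:\beta$. Put $\Delta=b_1-b_4$ and $\Delta'=b_2-b_3$. Then
$$
a^\top Hb=(a_1-a_4)(\Delta+\Delta')+(a_2-a_3)(\Delta-\Delta')\le2\alpha\max(|\Delta|,|\Delta'|)<2\alpha\beta=\tfrac12a^\top Jb.
$$
Summing over the terms gives the CHSH bound $4t=\langle H,M_t\rangle<\frac12\langle J,M_t\rangle=2$.

Conversely, let $t<1/2$ and $s=\sqrt{2t}$. Let $R$ be the permutation matrix that reverses the four coordinates, so that $RH=-H$. Then $M_t=\frac14\big(J+s(I-R)\big)M_s$, and both factors are positive of rank three. Lemma 2 completes the proof. ∎

### A.4 Proof of Thm. 4

Fix $\kappa\ge3$. An *extension* of a convex polygon $\Gamma$ is a polytope $K$ together with an affine map $\phi$ such that $\phi(K)=\Gamma$. Among the polygons that have an extension with at most $\kappa$ facets, let $\Gamma$ have the largest number $n$ of vertices. This maximum exists, since a polytope with at most $\kappa$ facets has at most $2^\kappa$ vertices.

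Denote the vertices by $\gamma_1,\dots,\gamma_n$. Choose linear forms $\ell_e$ such that $\gamma_e$ is the unique maximiser of $\ell_e$ on $\Gamma$. If polygons $\Gamma_t$ converge to $\Gamma$ in Hausdorff distance, then their $\ell_e$-maximal faces converge to $\gamma_e$. These $n$ faces are eventually disjoint, and each contains a vertex. Maximality of $n$ gives the following.

> (∗) If each $\Gamma_t$ has an extension with at most $\kappa$ facets, then eventually each of these $n$ faces is a single vertex, and $\Gamma_t$ has no other vertices.

**Lemma 6.** *Let $(K,\phi)$ be any extension of $\Gamma$ with at most $\kappa$ facets. Then:*

*(a) $K$ has exactly $\kappa$ facets;*

*(b) each $\gamma_e$ has exactly one preimage in $K$;*

*(c) these preimages span the affine hull of $K$.*

*Proof.* We may assume that $K\subset\mathbb R^d$ is full-dimensional.

(a) Otherwise, intersect $K$ with the preimage of a half-plane that cuts a small corner off $\Gamma$. The result has at most $\kappa$ facets and projects onto a polygon with $n+1$ vertices.

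(b) Suppose that $F=K\cap\phi^{-1}(\gamma_e)$ contains two points. Choose a linear form $f$ that is not constant on $F$, and a vector $\omega\ne0$ in the plane with $\ell_e(\omega)=0$. Put $\phi_t(\xi)=\phi(\xi)+tf(\xi)\omega$. Since $\ell_e\circ\phi_t=\ell_e\circ\phi$, the $\ell_e$-maximal face of $\phi_t(K)$ is $\phi_t(F)$. For $t\neq0$ this is a nondegenerate segment, which contradicts (∗) as $t\to0$.

(c) Write $K=\{\xi:s_i(\xi)\ge0,\ i\le\kappa\}$, with one affine function $s_i$ per facet. For generic $\delta\in(0,\infty)^\kappa$, every vertex of $K^\delta=\{\xi:s_i(\xi)+\delta_i\ge0,\ i\le\kappa\}$ has exactly $d$ active constraints. Take a sequence of such $\delta$ tending to zero, so that $K^\delta\to K$.

No three vertices of a polytope are collinear. We can therefore choose affine maps $\phi^\delta\to\phi$ under which no three vertices of $K^\delta$ have collinear images. The preimage of an edge of $\phi^\delta(K^\delta)$ is then a face with two vertices, that is, an edge. By (∗), the boundary of this polygon eventually lifts to a cycle $\xi^\delta_1,\dots,\xi^\delta_n$ of successively adjacent vertices of $K^\delta$.

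Let $I_j$ be the set of constraints active at $\xi_j^\delta$. Then $|I_j|=d$ and $|I_j\setminus I_{j+1}|=1$. Pass to a subsequence on which all $I_j$ are constant and $\xi_j^\delta\to\xi_j\in K$. By (∗), the points $\phi(\xi_j)$ are the $n$ distinct vertices of $\Gamma$. So the $\xi_j$ are distinct, and they are the preimages in (b).

The linear parts of the $s_i$ with $i\in I_j$ are independent, because they define a vertex of $K^\delta$. Hence $\xi_j$ is the only common zero of these $s_i$. As $\xi_{j+1}\ne\xi_j$, we obtain
$$
s_i(\xi_{j+1})\ne0\quad\text{for the index } i\in I_j\setminus I_{j+1}. \tag{3}
$$

No $i\in I_1$ belongs to every $I_j$. Otherwise the facet $K\cap\{s_i=0\}$ would contain all $\xi_j$. It would be an extension of $\Gamma$ with fewer than $\kappa$ facets, contrary to (a).

For $i\in I_1$, let $j(i)$ be the least $j$ with $i\notin I_j$. These indices are distinct, since each step drops only one constraint. We have $s_i(\xi_j)=0$ for $j<j(i)$, and $s_i(\xi_{j(i)})\ne0$ by (3). In the affine coordinates $(s_i)_{i\in I_1}$, ordered by $j(i)$, the point $\xi_1$ is thus the origin, and the $d$ points $\xi_{j(i)}$ form a triangular matrix with nonzero diagonal. Together they span $\mathbb R^d$ affinely. ∎

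Write $\Gamma=\{\zeta:f_w(\zeta)\ge0,\ w\le n\}$, with one affine function per edge. The inner normals of a polygon have a positive linear dependence, so we can scale the $f_w$ to sum to one. The *slack matrix* $S=(f_w(\gamma_e))_{w,e}$ is then column-stochastic of rank three. The injective affine map $(f_w)_w$ identifies $\Gamma$ with the set of probability vectors in $\operatorname{col}S$, and its vertices with the columns of $S$.

**Lemma 7.** *The matrix $S$ has a $\kappa$-factorisation and none with fewer terms. Every $\kappa$-factorisation of $S$ is tight.*

*Proof.* Take an extension as in Lemma 6. The function $f_w\circ\phi$ is nonnegative on $K$ and vanishes somewhere on $K$. By Farkas' lemma, it is a nonnegative combination of the $s_i$. Evaluating at the preimages of the vertices gives a $\kappa$-factorisation.

Now let $S=AB$ be any factorisation with at most $\kappa$ terms. Delete zero terms, leaving $\kappa'$ terms, and make both factors column-stochastic. Put
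$$
V=\{b\in\mathbb R^{\kappa'}:Ab\in\operatorname{col}S\},\qquad K=\{b\in V:b\ge0,\ \mathbf 1^\top b=1\}.
$$
The matrix $A$ maps $K$ into $\Gamma$. The columns of $B$ lie in $K$ and are mapped to the vertices of $\Gamma$. So $(K,A)$ is an extension with at most $\kappa'$ facets, and $\kappa'=\kappa$ by Lemma 6(a).

The average of the columns of $B$ is a strictly positive point of $K$, so $K$ spans $V$ linearly. By Lemma 6(b,c), the columns of $B$ also span $V$. Hence $\operatorname{col}B=V\supseteq\ker A$. ∎

*Proof of Thm. 4.* Let $3\le r<k$. Take $\kappa=k-r+3$ and the block-diagonal matrix $S'=S\oplus I_{r-3}$, which has rank $r$ and a $k$-factorisation.

In any $k$-factorisation of $S'$, each nonzero term is supported either on $S$ or on one of the $r-3$ additional diagonal entries. The block $S$ needs at least $\kappa$ terms, and each additional entry needs at least one. These numbers add up to $k$, so they are exact. Up to the order of the terms, both factors are thus block-diagonal, and the factorisation is tight by Lemma 7.

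It remains to make all entries positive. Let $n'$ be the size of $S'$, and put
$$
L_\varepsilon=(1-\varepsilon)I+\varepsilon J/n',\qquad M^\varepsilon=L_\varepsilon S'L_\varepsilon,\qquad 0<\varepsilon<1.
$$
Then $M^\varepsilon$ is column-stochastic of rank $r$. A $k$-factorisation $S'=AB$ has no zero term, so $(L_\varepsilon A)(BL_\varepsilon)$ is a positive $k$-factorisation of $M^\varepsilon$.

Suppose that $M^\varepsilon$ had positive $k$-factorisations that are not tight along a sequence $\varepsilon\to0$. Make their factors column-stochastic and pass to a convergent subsequence. Rank cannot increase in the limit. We would obtain a $k$-factorisation of $S'$ with $\operatorname{rank}A+\operatorname{rank}B<k+r$, a contradiction. By Lemma 2, $M^\varepsilon$ is $k$-sufficient for small $\varepsilon$.

Finally, let $M$ be positive and column-stochastic of rank $r\le2$, with $r<k$. Its columns coincide or span a segment in the open simplex. Using the common column, or the endpoints of a slightly longer segment, gives a positive $r$-factorisation. Splitting one term into $k-r+1$ equal parts gives a positive $k$-factorisation whose factors both have rank $r$. It is not tight, since $2r<k+r$. By Lemma 2, $M$ is not $k$-sufficient. ∎

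### A.5 Proof of Thm. 5

We first show that a spare state removes all information about the effect.

**Lemma 8.** *If a column-stochastic matrix $M$ has a positive $(k-1)$-factorisation, then the identified set of its neutral law, over models with $k$ states, is $(0,1)$.*

*Proof.* Let $M=AB$ be such a factorisation with column-stochastic factors. Let $\beta$ be the first column of $B$, and let $a=A\beta=Q(W)$. Add a state $0$ with $p(w|0)=a_w$, keep $p(w|u)=A_{wu}$ for $u\neq0$, and let $X$ be a fair coin. For $|c|<1/2$, small $\varepsilon>0$ and $u\ne0$, set
$$
p(0|e)=\varepsilon,\qquad p(u|e)=B_{ue}-\varepsilon\beta_u,\qquad q(0)=1-\varepsilon,\qquad q(u)=\varepsilon\beta_u,
$$
$$
p(y|0,w,x)=\frac12+c,\qquad p(y|u,w,x)=\frac12-\frac{\varepsilon c}{1-\varepsilon}\,\frac{a_w}{A_{wu}}.
$$
Under the other treatment value, let $Y$ be a fair coin. Then $P(W|E)=M$, $Q(W)=a$ and
$$
p(w,y|e,x)=\tfrac12M_{we}+\varepsilon ca_w-\varepsilon ca_w=\tfrac12M_{we}.
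$$
So the observed law is neutral. The effect is $\frac12+c\big(1-\varepsilon-\frac{\varepsilon^2}{1-\varepsilon}\big)$, and these values cover $(0,1)$. Positivity excludes the values $0$ and $1$. ∎

Next, we need a stable form of the gadget in [13]. On $\mathbb R^3$, with coordinates $(t,s,v)$, consider the four forms $t\pm s$, $t\pm v$ and the four points
$$
d_1=(1,1,0),\quad d_2=(1,-1,0),\quad d_3=(1,0,\tfrac12),\quad d_4=(1,0,-\tfrac12).
$$
Evaluating the forms at the points gives a nonnegative $4\times4$ matrix $G$ of rank three. For $\alpha=\pm1$, all four points lie in the triangle with vertices
$$
(1,\alpha,0),\qquad(1,-\alpha,1),\qquad(1,-\alpha,-1). \tag{4}
$$
Barycentric coordinates therefore give a $3$-factorisation of $G$. Let $G^\alpha$ be the term of the second vertex. That is, $G^\alpha(f,d)=f(1,-\alpha,1)\,\mu_\alpha(d)$, where $\mu_\alpha$ is the second barycentric coordinate. The centre $(1,0,0)=\frac12(d_1+d_2)$ has barycentric coordinates $(\frac12,\frac14,\frac14)$.

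**Lemma 9.** *There is a rational constant $\delta\in(0,1/100)$ with the following property. Suppose that three matrices of rank at most one have entries at least $-\delta$, and that their sum is entrywise within $\delta$ of $G$. Then none of them is zero, and one of them is entrywise within $1/100$ of $G^{1}$ or of $G^{-1}$.*

*Proof.* Such triples are uniformly bounded. If the claim failed for all $\delta$, a subsequence of counterexamples would converge, as $\delta\to0$, to the terms of a $3$-factorisation of $G$. It therefore suffices to show that every $3$-factorisation has the terms given by (4), for some $\alpha$.

Since $G$ has rank three, the columns of the left factor are nonzero and lie in $\operatorname{col}G$. After scaling, they are evaluations of the four forms at three points $(1,s,v)$ with $|s|,|v|\le1$. These points span a triangle in the square $[-1,1]^2$ that contains $(\pm1,0)$ and $(0,\pm\frac12)$. The right factor consists of the barycentric coordinates.

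A convex combination giving $(\pm1,0)$ uses only vertices on the side $s=\pm1$. Both sides thus contain a vertex. One of them, say $s=\alpha$, contains exactly one, which must be $(\alpha,0)$. If the opposite side also contained only one vertex, the triangle would have an edge on $v=0$ and could not contain both points $(0,\pm\frac12)$. So the other vertices are $(-\alpha,v_1)$ and $(-\alpha,v_2)$. The section at $s=0$ has endpoints $v_1/2$ and $v_2/2$, which forces $\{v_1,v_2\}=\{-1,1\}$. ∎

*Proof of Thm. 5.* We reduce from 3-SAT with three distinct variables per clause. First replace the formula by the conjunction of two copies on disjoint variables. This preserves satisfiability. If the formula is unsatisfiable, then for every assignment and every variable $i_0$, some clause that does not involve $i_0$ is false.

Let there now be $N$ variables and $m$ clauses. A literal is a pair $(i,\sigma)$ with $\sigma=\pm1$. It is true under an assignment $\alpha\in\{\pm1\}^N$ if $\alpha_i=\sigma$. Put $r=3N+m$, $k=r+1$ and $n=4N+4m$.

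**Step 1: the matrix.** Give $\mathbb R^r$ the coordinates $(t_i,s_i,v_i)_{i\le N}$ and $(z_j)_{j\le m}$. We define a matrix $S$ by evaluating linear forms at vectors. Its rows are the following forms:

- $t_i\pm s_i$ and $t_i\pm v_i$, for each variable $i$;
- $z_j$, for each clause $j$;
- $z_j-(\sigma s_i+v_i-t_i)$, for each literal $(i,\sigma)$ of each clause $j$.

Its columns are the following vectors:

- $d_{i,1},\dots,d_{i,4}$, whose $i$th triples are $d_1,\dots,d_4$, whose other triples vanish, and whose $z$-coordinates all equal $1$;
- the unit vector $c_j$ in coordinate $z_j$, for each clause $j$;
- the vector $d_*$, whose triples all equal $(1,0,0)$ and whose $z$-coordinates all equal $\frac12$.

The vectors span $\mathbb R^r$ and the forms span its dual, so $\operatorname{rank}S=r$. All entries lie in $[0,3]$. Both dimensions of $S$, and also $k$, are at most $n$. With $\bar d_i=\frac12(d_{i,1}+d_{i,2})$, we have
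$$
d_*=\sum_i\bar d_i-\big(N-\tfrac12\big)\sum_jc_j. \tag{5}
$$

Let $\varepsilon=\delta^2/(32n^4)$, and let $L$ and $R$ be the matrices $I+\varepsilon J$ of the appropriate sizes. Define $M=LSRD$, where the positive diagonal matrix $D$ normalises the columns. Then $M$ is positive and rational, has rank $k-1$, and is computable in polynomial time.

**Step 2: factorisations from assignments.** Fix any assignment $\alpha$. For each $i$, take three vectors whose $i$th triples are given by (4) with $\alpha=\alpha_i$. Give the second of them $z_j=1$ for each clause $j$ that contains the false literal $(i,-\alpha_i)$, and set all remaining coordinates to zero. Together with the $c_j$, these are $r$ *generators*.

On the three vertices in (4), the form $\sigma s+v-t$ takes the values $\sigma\alpha-1$, $-\sigma\alpha$ and $-\sigma\alpha-2$. Only the second can be positive, and it then equals $1$ and the literal is false. Hence all row forms are nonnegative on all generators.

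Each $d_{i,a}$ is a nonnegative combination of the generators: use its barycentric coordinates, then add multiples of the $c_j$. The vector $d_*$ has weights $(\frac12,\frac14,\frac14)$ on the three generators of each variable. Its weight on $c_j$ is $\frac12-\frac14F_j$, where $F_j$ is the number of false literals in clause $j$.

If $\alpha$ satisfies the formula, all these weights are nonnegative, and we obtain an $r$-factorisation of $S$. For arbitrary $\alpha$, using $d_*$ as a further generator gives a $k$-factorisation. Neither has a zero term. Multiplying by $L$ and $RD$ therefore turns them into positive factorisations of $M$.

The reduction takes the $k$-factorisation for $\alpha=(1,\dots,1)$ and outputs the model of A.2, whose observed law is neutral. If the formula is satisfiable, Lemma 8 shows that case (a) holds.

For the rest of the proof, let the formula be unsatisfiable. We show that every $k$-factorisation of $M$ is tight. By Lemma 2, case (b) then holds.

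**Step 3: removing the smoothing.** Suppose that a $k$-factorisation $M=AB$ is not tight. By (2), both factors have rank $r$, so $\operatorname{col}A=\operatorname{col}M$ and $\operatorname{row}B=\operatorname{row}M$. Let $M^u$ be its $u$th term, and put $T^u=L^{-1}M^uD^{-1}R^{-1}$.

The matrices $T^u$ have rank at most one and sum to $S$. Their column and row spaces lie in those of $S$. Hence the entries $T^u(f,d)$ extend to a bilinear function of all forms $f$ and all vectors $d\in\mathbb R^r$.

The entries of $M^uD^{-1}$ are nonnegative and bounded by those of $LSR$, which are at most $3(1+n\varepsilon)^2\le4$. Both $L^{-1}$ and $R^{-1}$ have the form $I-\varepsilon'J$ with $0<\varepsilon'\le\varepsilon$. So every entry of $T^u$ is at least $-8n\varepsilon$. Put $\eta=8n^2\varepsilon=\delta^2/(4n^2)$. For every set $\mathcal U$ of terms, we then have, entrywise,
$$
-\eta\le\sum_{u\in\mathcal U}T^u\le S+\eta. \tag{6}
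$$
In particular, $|T^u|\le4$ at every entry, and $|T^u|\le\eta$ wherever $S$ vanishes.

**Step 4: reading off an assignment.** The *block* of variable $i$ is the copy of $G$ with rows $t_i\pm s_i$, $t_i\pm v_i$ and columns $d_{i,a}$. The block of clause $j$ is the single entry $S(z_j,c_j)=1$.

If the entries $(f,d)$ and $(f',d')$ lie in different blocks, then $f(d')=0$ or $f'(d)=0$. As $T^u$ has rank at most one,
$$
|T^u(f,d)\,T^u(f',d')|=|T^u(f,d')\,T^u(f',d)|\le4\eta=(\delta/n)^2.
$$
Say that $u$ *serves* a block if some entry of $T^u$ in that block exceeds $\delta/n$. By the last display, each term serves at most one block. The terms that do not serve a given block contribute at most $\delta$ in absolute value to each of its entries.

Every clause block is therefore served by at least one term. Every variable block is served by at least three, since otherwise we could pad with zero matrices and contradict Lemma 9. This accounts for $3N+m=k-1$ terms. So all variable blocks, except possibly that of one variable $i_0$, are served by exactly three terms.

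For each $i\ne i_0$, Lemma 9 provides a sign $\alpha_i$ and a term $u_i$ serving block $i$, such that $T^{u_i}$ is within $1/100$ of $G^{\alpha_i}$ on that block. The terms $u_i$ are distinct. Choose $\alpha_{i_0}$ arbitrarily.

**Step 5: a false clause.** Let $j$ be a clause that is false under $\alpha$ and does not involve $i_0$. Let $(i,\sigma)$ be one of its literals, so that $\sigma=-\alpha_i$. Consider the form
$$
g=\sigma s_i+v_i-t_i=\tfrac12(t_i+\sigma s_i)-\tfrac12(t_i-\sigma s_i)-(t_i-v_i).
$$
It is a combination of the rows of block $i$, with absolute coefficients summing to two. It takes the value $1$ at the triple $(1,-\alpha_i,1)$, and $\mu_{\alpha_i}(1,0,0)=\frac14$. Hence
$$
T^{u_i}(g,\bar d_i)\ge\tfrac14-\tfrac2{100}.
$$
The rows of block $i$ vanish on all $c_{j'}$ and on all $d_{i',a}$ with $i'\ne i$. On these columns, $|T^{u_i}(g,\cdot)|\le2\eta$. By (5) and bilinearity,
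$$
T^{u_i}(g,d_*)\ge0.23-2\eta(N+Nm)\ge0.23-2n^2\eta.
$$
Since $z_j-g$ is a row of $S$, (6) gives $T^{u_i}(z_j-g,d_*)\ge-\eta$. Therefore $T^{u_i}(z_j,d_*)\ge0.23-3n^2\eta$.

Summing over the three literals and applying the upper bound in (6) yields
$$
0.69-9n^2\eta\le S(z_j,d_*)+\eta=\tfrac12+\eta.
$$
This is impossible, because $n^2\eta=\delta^2/4<10^{-4}$.

Thus satisfiable formulas lead to case (a) and unsatisfiable formulas to case (b). By Lemma 2, $M$ is $k$-sufficient exactly in the latter case. ∎
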